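# ZO-AdaGT: Coordinate-Wise Adaptivity from Two Function Values per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of an adaptive gradient method depends on the sizes $\gamma_1,\dots,\gamma_d$ of the individual gradient coordinates. Zeroth-order (ZO) versions of these methods lose this property, because a random direction mixes all coordinates together. We show that the property can be recovered from two function values per round, and we determine its price. Using online group testing, we construct a gradient estimator whose cumulative error on coordinate $i$ is at most $(\sum_j\min\{\gamma_i^2,\gamma_j^2\})^{1/2}$, up to logarithms. This holds for adaptively chosen Lipschitz losses and needs no knowledge of $\gamma$. The dimension enters only through logarithms. The resulting momentum method has convex regret $\tilde O(\|\gamma\|_1)$ on the Euclidean ball and $\tilde O(\|\gamma\|_{2/3})$ on the cube. On both sets it is minimax optimal, up to logarithms, for every gradient profile, dimension and horizon. It also gives query bounds for constrained nonsmooth nonconvex problems with no polynomial factor of $d$. In contrast, every method based on spherical directions, including ZO-AdaMM, can have an error that is larger by a factor of nearly $d$.

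## 1 Introduction

Adaptive methods exploit differences between gradient coordinates. Let $\gamma_i$ be the Euclidean norm of the sequence of $i$th partial derivatives over $T$ rounds. AdaGrad has regret $O(\|\gamma\|_1)$ on the cube [2, 3], so a coordinate with small derivatives costs little, however many coordinates there are.

Chen et al. [1] asked whether adaptive momentum methods carry over to black-box optimization. Their method, ZO-AdaMM, feeds a finite difference along a uniformly random direction into AMSGrad. They proved worst-case rates about $\sqrt d$ times the first-order ones. These rates show no benefit from adaptivity. Dbouk et al. [6] later observed that the second moments of such estimates are almost equal across coordinates in high dimension. In their experiments ZO-Adam had no advantage over tuned ZO-SGD.

This leaves the underlying question unanswered: can two function values per round support coordinate-wise adaptivity, and at what cost? We answer it with a zeroth-order adaptive method based on group testing (ZO-AdaGT).

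**Contributions.** *For estimation*, we prove that coordinate $i$ can be tracked with cumulative error
$$\tilde O\Big(\Big(\sum_{j=1}^d\min\{\gamma_i^2,\gamma_j^2\}\Big)^{1/2}\Big)$$
simultaneously for all $i$ (Theorem 1). A larger coordinate therefore disturbs coordinate $i$ no more than an equal one would. There is no warm-up period polynomial in $d$, and no convexity, smoothness or sparsity is assumed.

*For optimization*, we obtain dimension-insensitive bounds for constrained nonconvex and convex problems (Theorems 2 and 3). We also determine the minimax error of two-point stochastic convex optimization for every profile (Theorem 4). If the partial derivatives have root mean squares at most $\sigma_1\ge\dots\ge\sigma_d$, this error is, up to logarithms,
$$\max_{k\le d}\ k^{1/q}\sigma_k\min\{1,\sqrt{k/T}\},$$
with $q=2$ on the unit ball and $q=1$ on the cube. No update rule attains this from spherical directions (Proposition 1).

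**Related work.** The worst-case $\sqrt d$ price of two-point feedback was established by Duchi et al. [4] and Shamir [5]. Later adaptive ZO methods [6, 7] and gradient-variation bounds [8] retain polynomial factors of $d$.

The closest work concerns coordinate sampling. Mohri and Yang [9] obtain the $\ell_{2/3}$ quasi-norm when bounds on all partial derivatives are known in advance. Namkoong et al. [10] learn the sampling probabilities with a bandit algorithm. However, a method that reads one coordinate at a time needs $\Omega(d)$ rounds just to locate a single active coordinate. Analogous quasi-norms appear in communication-constrained distribution estimation, for sample sizes polynomial in $d$ [11]. Sparse ZO methods [12, 13] depend logarithmically on $d$, but they assume sparsity or compressibility and query one objective repeatedly.

Several of our tools are borrowed. Redrawing a set of coordinates to measure their influence comes from junta testing [14], and our count of alarms resembles the mistake bound for Winnow [15]. We use the momentum identity of [16] and the auxiliary sequence of [17]. Our lower bounds use Assouad's method, as in [4]. The passage from regret to stationarity is due to Cutkosky et al. [18]. It was applied to ZO optimization in [19] and extended to constrained and composite problems in [20, 21].

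## 2 Preliminaries: Sign-Flip Differences from a ZO Oracle

At the start of round $t\le T$, the optimizer names a centre $z_t\in\mathbb R^d$. The environment, knowing everything so far, chooses the law of a random function $F_t:\mathbb R^d\to\mathbb R$. We write $\mathbb E_t$ for conditional expectation at this moment and set $f_t=\mathbb E_tF_t$. The optimizer then evaluates $F_t$ exactly at two points of $\mathbb R^d$. Its fresh randomness is independent of $F_t$.

Point-mass laws describe an adaptive adversary. A fixed law describes the *stochastic problem* of minimizing $f=\mathbb EF$. We assume throughout:

**A1:** $\mathbb E_t|F_t(0)|<\infty$, and the Euclidean Lipschitz constant of $F_t$ satisfies $\mathbb E_t\operatorname{Lip}(F_t)^2\le L^2$.

Let $w\in\mathbb R^d$ have independent coordinates with Laplace density $e^{-|s|}/2$. For a smoothing parameter $\mu>0$, put
$$f_{t,\mu}(x)=\mathbb E_wf_t(x+\mu w),\qquad g_t=\nabla f_{t,\mu}(z_t),\qquad h_t(w)=\frac{F_t(z_t+\mu w)}{2\mu}.$$
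We use two kinds of measurement, each costing two function values.

- A *coordinate sample* is $Y_{t,i}=\operatorname{sign}(w_i)\,[h_t(w)-h_t(w^{(i)})]$, where $w^{(i)}$ is $w$ with its $i$th sign flipped. Its conditional mean is $g_{t,i}$.
- A *test of a pool* $P\subseteq[d]$ at scale $\lambda>0$ forms $w^P$ by redrawing the signs in $P$ independently and uniformly. It raises an *alarm* with probability $\phi_\lambda(h_t(w)-h_t(w^P))$, where $\phi_\lambda(s)=s^2/(\lambda^2+s^2)$.

Appendix 1 proves the properties of these measurements.

Below, $C$ is an absolute constant and $\tilde O$ hides logarithmic factors. The triple $(p,q,r)$ is either $(2,2,1)$ or $(\infty,1,2/3)$.

## 3 Coordinate Adaptivity from First to Zeroth Order

Define the *gradient profile* $\gamma$ and its ZO counterpart $\tau$ by
$$\gamma_i^2=\sum_{t=1}^T\mathbb E_t\big[\partial_iF_t(z_t+\mu w)^2\big],\qquad \tau_i^2=\min\Big\{T\gamma_i^2,\ \sum_{j=1}^d\min\{\gamma_i^2,\gamma_j^2\}\Big\}.\tag{1}$$
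These quantities may be random. For deterministic linear losses, $\gamma_i$ is exactly the quantity in AdaGrad's bound. The vector $\tau$ is nondecreasing in $\gamma$, and
$$\gamma_i\le\tau_i\le\sqrt d\,\gamma_i,\qquad \|\tau\|_q\le\|\gamma\|_r.\tag{2}$$
The last inequality follows from $\min\{\gamma_i^2,\gamma_j^2\}\le\gamma_i^{2-r}\gamma_j^r$ and $q(1-r/2)=r$.

**The estimator.** Fix a tolerance $\nu\in(0,L]$, and let
$$\ell=\lceil30+4\ln(dTL/\nu)\rceil,\qquad \mathcal K=\{1,2,4,\dots,2^{\ell-1}\},\qquad\Lambda=\{k\nu/T:k\in\mathcal K\}.$$
Each pair $(\lambda,k)\in\Lambda\times\mathcal K$ has a list $S_{\lambda,k}\subseteq[d]$, initially empty. A pair with $k\ge2$ is a *detector*. It has an alarm count and counters $c_1,\dots,c_d$, all initially zero. It is active until it *retires*, after which its list stays fixed and remains available for sampling. The lists $S_{\lambda,1}$ are *watch lists*.

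> **Algorithm 1: one round of the estimator.** The input is a centre $z_t$ and a vector $y_t$ with $\|y_t\|_2\le1$, both fixed before the round.
>
> 1. For each $\lambda$, let $\bar k_\lambda$ be the largest $k$ such that $(\lambda,k)$ has retired, or $1$ if there is none. Set $S_{\lambda,1}=\{i:y_{t,i}^2>1/\bar k_\lambda\}$.
> 2. Let $\lambda_{t,i}$ be the largest scale at which $i$ is on a list, or $0$ if there is none. Set $\pi_{t,i}=\frac1{2\ell^2}\sum_{(\lambda,k):\,i\in S_{\lambda,k}}|S_{\lambda,k}|^{-1}$.
> 3. Draw $(\lambda,k)$ uniformly, toss a fair coin, and set $\hat g_t=0$.
> 4. *On heads*, if $S_{\lambda,k}\neq\emptyset$, draw $i$ uniformly from it and observe $Y_{t,i}$. Clip this value to $[-\lambda_{t,i},\lambda_{t,i}]$, divide by $\pi_{t,i}$, and store the result in $\hat g_{t,i}$.
> 5. *On tails*, if $(\lambda,k)$ is an active detector, put each $j\notin S_{\lambda,k}$ into a pool $P$ independently with probability $1/k$. Test $P$ at scale $\lambda$. On an alarm:
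>    - Increase the alarm count and every $c_j$ with $j\in P$ by one.
>    - Let $S'=\{j:c_j=10\ell\}$. If $|S'|>k$ or the alarm count equals $k\ell$, retire the detector. Otherwise set $S_{\lambda,k}=S'$.
> 6. Return $\hat g_t$.

**ZO-AdaGT.** Let $\mathcal X$ be compact and convex. For $p=\infty$, each coordinate is its own block, and $D_i>0$ bounds the width of $\mathcal X$ along coordinate $i$. For $p=2$, there is a single block $[d]$, and $D>0$ bounds the Euclidean diameter. We write $D_I$ for the bound belonging to block $I$, and $\Pi_{\mathcal X,H}$ for projection in the Mahalanobis norm $\|x\|_H^2=x^\top Hx$.

> **Algorithm 2: ZO-AdaGT.** Take $x_1\in\mathcal X$, $\beta\in[0,1)$ and $m_0=0$. For $t=1,\dots,T$:
>
> 1. Set $y_t=0$ if $p=\infty$, and $y_t=(x_t-x_1)/D$ if $p=2$. Obtain $\hat g_t$ from Algorithm 1, with $z_t=x_t$ unless stated otherwise.
> 2. Set $m_t=\beta m_{t-1}+(1-\beta)\hat g_t$ and $v_{t,I}=\nu^2+\sum_{s\le t}\|\hat g_{s,I}\|_2^2$.
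> 3. Let $H_t$ be diagonal, with entries $\sqrt{v_{t,I}}/D_I$ on block $I$.
> 4. Set $x_{t+1}=\Pi_{\mathcal X,H_t}(x_t-H_t^{-1}m_t)$.

**Rationale behind the design.** A coordinate that often changes the loss at scale $\lambda$ is involved in many alarms, so it gets listed. It then leaves the pools and stops hiding the other coordinates. An irrelevant coordinate is involved in about a $1/k$ fraction of at most $k\ell$ alarms, so its counter stays below $10\ell$. A detector may retire before it finds a relevant coordinate $i$. Retirement shows that many coordinates compete with $i$, and then $\tau_i$ is large enough to pay for the omission.

**Where is the difficulty?** Each loss is measured once, so repeated measurements of one gradient are unavailable. The profile also depends on future rounds, and the adversary may react to the lists. Finally, on a Euclidean ball, the adversary could steer the iterate towards coordinates whose derivatives are being clipped. The watch lists control this last effect.

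## 4 Convergence Analysis of ZO-AdaGT

### 4.1 Importance of non-spherical directions

Call a method *spherical* if, in each round, it draws a fresh uniform or standard Gaussian direction $u_t$ and uses $F_t$ only through one finite difference along $u_t$. Its update rule is arbitrary. The two-point forms of ZO-SGD, ZO-signSGD and ZO-AdaMM are spherical.

**Proposition 1.** *Let $d\ge6$, $\sigma=(1,1,1,d^{-1/r},\dots,d^{-1/r})$ and $T\ge d^{2/r}$. For every spherical method there is a linear stochastic problem on the unit $\ell_p$ ball, with $\mathbb E(\partial_iF)^2\le\sigma_i^2$, on which its expected optimization error is at least $d^{1/q}/(16\sqrt T)$.*

*See Appendix 4 for the proof.* Here $\|\sigma\|_r\le8$. First-order AdaGrad has error $O(1/\sqrt T)$, and Theorem 3 gives $\tilde O(1/\sqrt T)$ for ZO-AdaGT. On the cube, spherical directions therefore lose a factor of $d$, while the loss caused by the oracle itself is at most polylogarithmic.

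### 4.2 Per-coordinate accuracy

Write $b_t=g_t-\mathbb E_t\hat g_t$ for the bias. The following is our main result. *See Appendix 2 for the proof.*

**Theorem 1.** *Suppose A1 holds and $\mu>0$. With probability at least $1-\nu/(3\ell dTL)$, Algorithm 1 satisfies, for all $i\in[d]$,*
$$\Big(\sum_{t=1}^T\mathbb E_t\hat g_{t,i}^2\Big)^{1/2}\le54\,\ell^2\tau_i,\tag{3}$$
$$\sum_{t=1}^T|b_{t,i}|\le900\,\ell^{5/2}\tau_i+\nu,\tag{4}$$
$$\sum_{t=1}^T|y_{t,i}b_{t,i}|\le140\,\ell^{5/2}\gamma_i+\nu.\tag{5}$$

Taking $\nu$ polynomially small affects only the logarithms. Since (4) bounds the sum of absolute biases, the estimator can also be paired with other first-order methods. For Algorithm 2 it gives the following bound. *See Appendix 3.1 for the proof.*

**Proposition 2.** *Suppose A1 holds. Run Algorithm 2 with any adaptively chosen centres $z_t$, and let $R_T=\max_{x\in\mathcal X}\sum_t\langle g_t,x_t-x\rangle$. Then*
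$$\mathbb ER_T\le\frac{C}{1-\beta}\cdot\begin{cases}\ell^{5/2}\sum_iD_i(\mathbb E\tau_i+\nu),&p=\infty,\\[2pt] \ell^3D\,(\mathbb E\|\tau\|_2+d\nu),&p=2.\end{cases}\tag{6}$$

### 4.3 Constrained nonconvex optimization

Consider the stochastic problem on a closed convex set $\mathcal X$, possibly $\mathbb R^d$. For $\rho>0$, let $\partial_{2\rho}f(x)$ be the closed convex hull of the gradients of $f$ at points of differentiability within $\ell_p$ distance $2\rho$ of $x$. We measure stationarity by a local gap, in the spirit of [20]:
$$\mathcal G_\rho(x)=\min_{g\in\partial_{2\rho}f(x)}\ \max_{x'\in\mathcal X,\ \|x'-x\|_p\le\rho}\frac{\langle g,x-x'\rangle}{\rho}.$$
For $\mathcal X=\mathbb R^d$ this is the Goldstein measure $\min_{g\in\partial_{2\rho}f(x)}\|g\|_q$.

**A2:** For every $x\in\mathcal X$ and every random point $Z$, independent of $F$, with a density supported in $\{z:\|z-x\|_p\le2\rho\}$, the vector with entries $(\mathbb E[\partial_iF(Z)^2])^{1/2}$ has $\ell_r$ (quasi-)norm at most $G$.

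This assumption is local, so the important coordinates may differ from region to region.

We apply the conversion of [18, 20] in epochs. An epoch starting at $\bar x$ runs Algorithm 2 afresh for $n$ rounds on $\mathcal X\cap\{x:\|x-\bar x\|_p\le\rho\}$. It uses $x_1=\bar x$, $D_I=2\rho$, and the centres
$$z_t=\bar x+\frac1n\Big(\sum_{s<t}(x_s-\bar x)+\theta_t(x_t-\bar x)\Big),$$
where the $\theta_t$ are independent and uniform on $[0,1]$. The next epoch starts at $\bar x^+=\frac1n\sum_tx_t$. The output $\hat x$ is the starting point of a uniformly random epoch.

**Theorem 2.** *Suppose A1 and A2 hold, $\beta\le0.9$, and the initial point lies in $\mathcal X$ with suboptimality at most $\Delta$. For $0<\epsilon\le\min\{G,L\}$, the parameters in Appendix 3.2 give $\mathbb E\,\mathcal G_\rho(\hat x)\le\epsilon$ using*
$$\tilde O\left(\Big(1+\frac{\Delta}{\rho\epsilon}\Big)\frac{G^2}{\epsilon^2}\right)$$
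*function values.*

*See Appendix 3.2 for the proof.* For $p=2$, A2 always holds with $G=\sqrt dL$. Theorem 2 thus recovers the rate $dL^2\Delta\rho^{-1}\epsilon^{-3}$ of [19] up to logarithms. If $\mathbb E[\partial_iF(z)^2]\le\sigma_i^2$ for almost every $z$, it replaces $dL^2$ by $\|\sigma\|_1^2$, which can be $d$ times smaller.

## 5 Extended Analysis: Convex Optimization and Optimality

**Convex regret.** Proposition 2 gives an AdaGrad-type bound on every compact convex set.

**Theorem 3.** *Suppose A1 holds and every $f_t$ is convex. Then $\mathbb E\max_{x\in\mathcal X}\sum_t(f_t(x_t)-f_t(x))$ is at most the right side of (6) plus $\mu LT\sqrt{2d}$.*

By (2), for small $\mu$ and $\nu$ and fixed $\beta$, the regret is $\tilde O(\mathbb E\|\gamma\|_1)$ on the unit ball and $\tilde O(\mathbb E\|\gamma\|_{2/3})$ on the cube.

**Optimality for every profile.** Let $\sigma_1\ge\dots\ge\sigma_d\ge0$, with $\sigma_1>0$ and $L\ge\|\sigma\|_2$. The ordering is for notation only, and the algorithm does not use it. Let $\mathcal F(\sigma,L)$ be the class of convex stochastic problems satisfying A1 and $\mathbb E[\partial_iF(z)^2]\le\sigma_i^2$ for all $i$ and almost every $z$. Define
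$$\mathcal R=\max_{k\le d}\ k^{1/q}\sigma_k\min\{1,\sqrt{k/T}\}.$$

**Theorem 4.** *Let $\mathcal X$ be the unit $\ell_p$ ball, and let $d,T\ge1$.*

*(a) Every randomized method using $T$ rounds of two-point feedback has expected optimization error at least $\mathcal R/24$ on some linear problem in $\mathcal F(\sigma,L)$. This holds even if the method knows $\sigma$.*

*(b) With $\beta\le0.9$ and $\mu\le\nu/(LT)$, the average iterate of ZO-AdaGT has expected error at most $C\ell^4(\mathcal R+d\nu/T)$ on every problem in $\mathcal F(\sigma,L)$.*

*See Appendix 4 for the proofs of Theorems 3 and 4.* When $\nu\le\sigma_1/d$, we have $d\nu/T\le\mathcal R$. The minimax error is therefore $\mathcal R$ up to a factor $O(\log^4(2dTL/\sigma_1))$.

For example, let $\sigma_k=k^{-\alpha}$ with $\alpha\geq0$, and let $T\ge d$. Up to logarithms, the minimax error is $d^{(1-\alpha)_+}/\sqrt T$ on the ball and $d^{(3/2-\alpha)_+}/\sqrt T$ on the cube.

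**Comparison with other methods.** Table 1 takes $L$ to be of order $\|\sigma\|_2$ and omits logarithms.

*Table 1: The convex columns give the coefficient of $T^{-1/2}$ in the error. The nonconvex column gives the coefficient of $\Delta\rho^{-1}\epsilon^{-3}$ in the number of oracle calls, for $p=2$.*

| Method | Feedback | Ball | Cube | Nonconvex |
|---|---|---|---|---|
| First-order [2, 18] | gradient | $\Vert\sigma\Vert_2$ | $\Vert\sigma\Vert_1$ | $\Vert\sigma\Vert_2^2$ |
| ZO-AdaMM [1] | two values | – | $d^{3/2}\Vert\sigma\Vert_2$ | – |
| Worst-case ZO [4, 5, 19] | two values | $\sqrt d\Vert\sigma\Vert_2$ | $d\Vert\sigma\Vert_2$ | $d\Vert\sigma\Vert_2^2$ |
| [9], with $\lvert\partial_iF\rvert\le\sigma_i$ known | one partial derivative | – | $\Vert\sigma\Vert_{2/3}$ | – |
| **ZO-AdaGT**, profile unknown | two values | $\Vert\sigma\Vert_1$ | $\Vert\sigma\Vert_{2/3}$ | $\Vert\sigma\Vert_1^2$ |

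## 6 Conclusion

Two function values per round suffice for coordinate-wise adaptivity. The price is the replacement of $\gamma$ by the vector $\tau$ in (1). On the ball and the cube this price is optimal for every profile, up to logarithms, and attaining it requires non-spherical queries.

The results concern query complexity with exact evaluations of a shared sample. The logarithmic factors are large, and we make no claim about practical performance. We also do not prove a matching nonconvex lower bound.

# Appendix

## 1 Smoothing Function and Pooled Differences

Let $a_t^\lambda(P)=\mathbb E_t\phi_\lambda(h_t(w)-h_t(w^P))$ be the alarm probability of a fixed pool $P$. Write $a^\lambda_{t,i}=a_t^\lambda(\{i\})$.

**Lemma A1.**

*(a) The function $f_{t,\mu}$ is $C^1$, and $g_t=\mathbb E_t\nabla F_t(z_t+\mu w)=\mathbb E_w\nabla f_t(z_t+\mu w)$. Also $|f_{t,\mu}-f_t|\le\mu L\sqrt{2d}$. If $f_t$ is convex, then $f_{t,\mu}$ is convex and $f_{t,\mu}\ge f_t$.*

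*(b) We have $\mathbb E_tY_{t,i}=g_{t,i}$ and $\sum_t\mathbb E_tY_{t,i}^2\le4\gamma_i^2$.*

*(c) The set function $a_t^\lambda$ is monotone and subadditive, with $a_t^\lambda(\emptyset)=0$ and $a^\lambda_{t,i}=\frac12\mathbb E_t\phi_\lambda(Y_{t,i})$.*

**Proof.** (a) The gradient formulas follow from Rademacher's theorem and dominated convergence. The gradient is continuous because it is the convolution of a bounded function with a density. The remaining claims follow from $\mathbb E\|w\|_2^2=2d$, $\mathbb Ew=0$ and Jensen's inequality.

(b) Condition on $F_t$ and on all $w_j$ with $j\ne i$. Let $\psi(s)$ be $\partial_iF_t(z_t+\mu w)$ at $w_i=s$, and put $U(s)=\frac12\int_{-s}^s\psi$. Then $Y_{t,i}=U(|w_i|)$, and $|w_i|$ is a standard exponential variable. By Fubini's theorem,
$$\mathbb EU(|w_i|)=\tfrac12\int_{\mathbb R}\psi(s)e^{-|s|}ds=\mathbb E\psi(w_i).$$
Integration by parts gives $\int_0^\infty U^2e^{-s}ds=2\int_0^\infty UU'e^{-s}ds$. Since $U'(s)=(\psi(s)+\psi(-s))/2$, Cauchy–Schwarz gives
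$$\mathbb EU(|w_i|)^2\le4\,\mathbb EU'(|w_i|)^2\le4\,\mathbb E\psi(w_i)^2.$$
Remove the conditioning and sum over $t$.

(c) For an independent scalar Laplace variable $\omega$, we have $\phi_\lambda(s)=\mathbb E[1-\cos(\omega s/\lambda)]$. Condition on $F_t$, $\omega$ and $(|w_j|)_j$. Regard $\Phi=\exp(\mathrm i\omega h_t(w)/\lambda)$ as a function of the signs of $w$. Its Walsh coefficients satisfy $\sum_{A\subseteq[d]}|\hat\Phi_A|^2=1$. Averaging over the signs in $P$ removes exactly the characters that meet $P$. Hence
$$\mathbb E\big[1-\operatorname{Re}\big(\Phi(w)\overline{\Phi(w^P)}\big)\big]=\sum_{A\cap P\ne\emptyset}|\hat\Phi_A|^2.$$
The right side is monotone and subadditive in $P$, and averaging preserves both properties. For a singleton, the redrawn sign changes with probability $1/2$. ∎

## 2 Proof for the Estimator

The definition of $\ell$ gives
$$\max\Lambda\ge TL,\qquad\max\mathcal K\ge2T,\qquad\ell\ge2+\ln d,\qquad4d\ell^2e^{-\ell}\le\frac{\nu}{3\ell dTL}.$$
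For the last inequality, use $e^{\ell/2}\ge12\ell^3$ and $e^{\ell/2}\ge d^2TL/\nu$.

### 2.1 Analysis of one detector

Let $X_t\in\{0,1\}$ be revealed in round $t$. Then $\mathbb E_te^{X_t}\le e^{2\mathbb E_tX_t}$ and $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2e^{-\ell}$,
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+\ell,\qquad\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\ell.\tag{7}$$
Let $\mathcal E$ be the event that (7) holds for the increments of every counter and every alarm count. There are at most $\ell^2(d+1)$ such processes, so $\Pr(\mathcal E^c)\le\nu/(3\ell dTL)$. The rest of Appendix 2 is a deterministic argument on $\mathcal E$.

Fix a scale $\lambda$ and drop it from the notation. Put $N_{t,j}=\sum_{s\le t}a_{s,j}$ and $N_j=N_{T,j}\le T$.

**Lemma A2.** *On $\mathcal E$, every detector $(\lambda,k)$ has the following properties.*

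*(i) Its list always has at most $k$ members, and each member $j$ has $N_j\ge k\ell^3$.*

*(ii) If it is active and $j$ is not on its list at the start of round $t$, then $N_{t,j}\le44k\ell^3$.*

*(iii) If it retires, then $k\le T$ and $\sum_j\min\{N_j,44k\ell^3\}\ge k^2\ell^3/2$.*

**Proof.** Call $j$ *exposed* in a round if, at its start, the detector is active and $j$ is not on its list. These rounds form an initial segment. Let $n_j$ be the sum of $a_{t,j}$ over them.

Let $A_t$ be the conditional probability that this detector raises an alarm in round $t$. Let $Q_{t,j}$ be the conditional probability that $c_j$ increases. If the detector is active and $j$ is exposed, then
$$A_t=\frac{\mathbb E_Pa_t(P)}{2\ell^2},\qquad Q_{t,j}=\frac{\mathbb E_Pa_t(P\cup\{j\})}{2\ell^2k}.$$
By Lemma A1(c),
$$A_t\le\sum_{j\text{ exposed}}\frac{a_{t,j}}{2\ell^2k},\qquad\frac{a_{t,j}}{2\ell^2k}\le Q_{t,j}\le\frac{A_t}k+\frac{a_{t,j}}{2\ell^2k}.\tag{8}$$
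When $j$ is not exposed, $Q_{t,j}=0$.

There are at most $k\ell$ alarms, so (7) gives $\sum_tA_t\le4k\ell$. By (7) and (8), the final value of each counter satisfies
$$c_j\le9\ell+\frac{n_j}{\ell^2k}.$$
Thus $c_j=10\ell$ implies $N_j\ge n_j\ge k\ell^3$. The size limit holds by construction, which proves (i).

Counters never exceed $10\ell$. Hence (7) and (8) give $n_j/(2\ell^2k)\le22\ell$, that is, $n_j\le44k\ell^3$. If $j$ is exposed in round $t$, then $N_{t,j}\le n_j$. This proves (ii).

If retirement is caused by $|S'|>k$, then more than $k$ coordinates have $n_j\ge k\ell^3$. If it is caused by the alarm count, then $k\ell\le T$, and (7) and (8) give $k\ell\le\ell+\sum_jn_j/(\ell^2k)$. As $k\ge2$, in both cases $k\le T$ and $\sum_jn_j\ge k^2\ell^3/2$. Since $n_j\le\min\{N_j,44k\ell^3\}$, this proves (iii). ∎

### 2.2 Proof of Theorem 1

Fix a coordinate $i$ and a scale $\lambda$. Define
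$$M^2=\min\Big\{TN_i,\ \sum_j\min\{N_i,N_j\}\Big\}.$$
Lemma A1 and $\phi_\lambda(s)\le s^2/\lambda^2$ give $\lambda^2N_j\le2\gamma_j^2$ for every $j$. Therefore
$$N_i\le M^2,\qquad\lambda^2M^2\le2\tau_i^2.\tag{9}$$

**Step 1: lists containing $i$ are short.** If $i\in S_{\lambda,k}$ with $k\ge2$, then
$$|S_{\lambda,k}|\,k\ell^3\le M^2.\tag{10}$$
Indeed, by Lemma A2(i), each member $j$ has $\min\{N_i,N_j\}\ge k\ell^3$. Also $|S_{\lambda,k}|\le k\le T$ and $k\ell^3\le N_i$, so the left side is at most $TN_i$.

**Step 2: early and late rounds.** Let $\bar k$ be the value of $\bar k_\lambda$ in round $t$. Call the round *early* if $N_{t,i}\le88\bar k\ell^3$, and *late* otherwise. In an early round,
$$\bar kN_{t,i}\le176M^2.\tag{11}$$
For $\bar k=1$ this follows from (9). Otherwise detector $(\lambda,\bar k)$ has retired, so $\bar kN_{t,i}\le TN_i$. Moreover, by Lemma A2(iii),
$$\sum_j\min\{N_i,N_j\}\ge\sum_j\min\{N_{t,i},N_j\}\ge\frac{N_{t,i}}{88\bar k\ell^3}\sum_j\min\{88\bar k\ell^3,N_j\}\ge\frac{\bar kN_{t,i}}{176}.$$
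This proves (11).

In a late round, choose the power of two $k$ with $44k\ell^3<N_{t,i}\le88k\ell^3$. Then $\bar k<k\le T$, so detector $(\lambda,k)$ exists and is active. By Lemma A2(ii), its list contains $i$.

Now suppose $i$ is on some list of scale $\lambda$ in round $t$. Let $s_t$ be the size of the shortest such list. We claim that
$$s_tN_{t,i}\le176M^2.\tag{12}$$
In a late round, apply (10) to the list just found. In an early round, take any list $S_{\lambda,k}$ containing $i$. If $k>\bar k$, then $N_{t,i}\le88k\ell^3$ and (10) applies again. If $k\le\bar k$, the list has at most $\bar k$ members and (11) applies. This includes the watch list, because $\|y_t\|_2\le1$.

**Step 3: the second moment.** Consider the rounds with $\lambda_{t,i}=\lambda$. In each of them $i$ is sampled with probability $\pi_{t,i}\ge1/(2\ell^2s_t)$. Since $\min\{s^2,\lambda^2\}\le2\lambda^2\phi_\lambda(s)$,
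$$\mathbb E_t\hat g_{t,i}^2=\frac{\mathbb E_t\min\{Y_{t,i}^2,\lambda^2\}}{\pi_{t,i}}\le8\ell^2\lambda^2a_{t,i}s_t.$$
Those rounds with $N_{t,i}\le M^2/d$ contribute at most $M^2$ to $\sum a_{t,i}s_t$, because $s_t\le d$. Over the others,
$$\sum\frac{a_{t,i}}{N_{t,i}}\le1+\ln d.$$
To see this, bound the first term by $1$ and each later term by $\ln(N_{t,i}/N_{t-1,i})$, and use $N_i\le M^2$. By (12), the total of $a_{t,i}s_t$ is therefore at most $176\ell M^2$. Using (9) and summing over the $\ell$ scales gives
$$\sum_t\mathbb E_t\hat g_{t,i}^2\le2816\,\ell^4\tau_i^2,$$
which proves (3).

**Step 4: the bias.** By Lemma A1(b),
$$|b_{t,i}|\le\mathbb E_t(|Y_{t,i}|-\lambda_{t,i})_+.\tag{13}$$
This also holds when $\lambda_{t,i}=0$. Splitting $[\lambda_{t,i},\infty)$ at the points of $\Lambda$ gives, for every real $s$,
$$(|s|-\lambda_{t,i})_+\le\frac\nu T+\frac{s^2}{4\max\Lambda}+\sum_{\lambda\in\Lambda,\ \lambda>\lambda_{t,i}}\frac\lambda2\,\mathbf 1\{|s|>\lambda/2\}.$$
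The indicator is at most $5\phi_\lambda(s)$. Hence
$$|b_{t,i}|\le\frac\nu T+\frac{\mathbb E_tY_{t,i}^2}{4\max\Lambda}+5\sum_{\lambda>\lambda_{t,i}}\lambda a^\lambda_{t,i}.\tag{14}$$
Since $\gamma_i\le L\sqrt T\le\max\Lambda$, the first two terms sum over $t$ to at most $\nu+\gamma_i$.

Fix $\lambda$ again, and let $\mathcal T=\{t:\lambda>\lambda_{t,i},\ a_{t,i}>0\}$. In these rounds $i$ is on no list of scale $\lambda$, so they are early. By (11), they satisfy $N_{t,i}^2\le88\cdot176\,\ell^3M^2$. Applying this to the last of them and using (9),
$$\lambda\sum_{t\in\mathcal T}a_{t,i}\le176\,\ell^{3/2}\tau_i.$$
Summing over the scales in (14) proves (4).

For $t\in\mathcal T$, coordinate $i$ is not on the watch list, so $y_{t,i}^2\le1/\bar k\le88\ell^3/N_{t,i}$. Therefore
$$\lambda\sum_{t\in\mathcal T}|y_{t,i}|a_{t,i}\le\lambda\sqrt{88\ell^3}\sum_{t\in\mathcal T}\frac{a_{t,i}}{\sqrt{N_{t,i}}}\le2\lambda\sqrt{88\ell^3N_i}\le27\,\ell^{3/2}\gamma_i.$$
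Multiplying (14) by $|y_{t,i}|\le1$ and summing proves (5). ∎

## 3 Proofs for Regret and Nonconvex Optimization

### 3.1 Proof of Proposition 2

We begin with a deterministic bound, following [2, 16].

**Lemma A3.** *Run steps 2–4 of Algorithm 2 with arbitrary vectors $u_t$ in place of $\hat g_t$. Then, for every $x\in\mathcal X$,*
$$\sum_t\langle u_t,x_t-x\rangle\le\frac{3W}{1-\beta},\qquad W=\sum_ID_I\sqrt{v_{T,I}}.$$

**Proof.** By convexity, $\|m_{t,I}\|_2^2\le(1-\beta)\sum_{s\le t}\beta^{t-s}\|u_{s,I}\|_2^2$. As $v_{t,I}$ is nondecreasing,
$$\sum_t\|m_t\|^2_{H_t^{-1}}\le\sum_ID_I\sum_s\frac{\|u_{s,I}\|_2^2}{\sqrt{v_{s,I}}}\le2W.$$
The projection is nonexpansive in $\|\cdot\|_{H_t}$. This gives $\langle m_t,x_t-x_{t+1}\rangle\le\|m_t\|^2_{H_t^{-1}}$ and
$$2\langle m_t,x_t-x\rangle\le\|x_t-x\|_{H_t}^2-\|x_{t+1}-x\|_{H_t}^2+\|m_t\|_{H_t^{-1}}^2.$$
Since $\|(x_t-x)_I\|_2\le D_I$, the distance terms sum to at most $W$. Thus $\sum_t\langle m_t,x_t-x\rangle\le3W/2$.

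Finally, $u_t=m_t+\frac\beta{1-\beta}(m_t-m_{t-1})$, and
$$\sum_t\langle m_t-m_{t-1},x_t-x\rangle=\langle m_T,x_T-x\rangle+\sum_{t<T}\langle m_t,x_t-x_{t+1}\rangle\le W+2W.$$
Combining the two bounds proves the lemma. ∎

Let $V_i$, $B_i$ and $B_i'$ denote the left sides of (3), (4) and (5). Inequality (13) holds on every outcome and gives
$$\sum_tb_{t,i}^2\le4\gamma_i^2.\tag{15}$$
Also, every nonzero $\pi_{t,i}$ is at least $1/(2\ell^2d)$. It follows that $V_i,B_i,B'_i\le3\ell dTL$ always. Thus (3)–(5) hold on every outcome after adding $3\ell dTL\,\mathbf 1_{\mathcal E^c}$ to their right sides. This extra term has expectation at most $\nu$.

Write $g_t=\hat g_t+\eta_t+b_t$, where $\eta_t=\mathbb E_t\hat g_t-\hat g_t$.

**The estimate and the noise.** Let $x'_t$ be the iterates obtained by using $u_t=\eta_t$ in Lemma A3. Both $x_t$ and $x_t'$ are determined before round $t$, so $\mathbb E\langle\eta_t,x_t-x'_t\rangle=0$. It therefore suffices to apply Lemma A3 to $u_t=\hat g_t$ and to $u_t=\eta_t$.

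Fix a block $I$, and let $J_t=\nu^2+\sum_{s\le t}\mathbb E_s\|\hat g_{s,I}\|_2^2$. In both cases $\mathbb E_t\|u_{t,I}\|_2^2\le J_t-J_{t-1}$. By the arithmetic–geometric mean inequality,
$$2\sqrt{v_{T,I}}\le\sqrt{J_T}+\nu+\sum_t\frac{\|u_{t,I}\|_2^2}{\sqrt{J_t}}.$$
The value $J_t$ is fixed under $\mathbb E_t$, and $\sum_t(J_t-J_{t-1})/\sqrt{J_t}\le2(\sqrt{J_T}-\nu)$. Hence $\mathbb E\sqrt{v_{T,I}}\le\frac32\mathbb E\sqrt{J_T}$. The two terms together contribute at most
$$\frac9{1-\beta}\sum_ID_I\,\mathbb E\Big(\nu^2+\sum_{i\in I}V_i^2\Big)^{1/2}$$
to $\mathbb ER_T$. By (3), this is within the bound (6).

**The bias.** For $p=\infty$, we have $\sum_t\langle b_t,x_t-x\rangle\le\sum_iD_iB_i$, and (4) completes the proof.

For $p=2$, write $x_t-x=Dy_t+(x_1-x)$. The second part contributes at most $D\|(B_i)_i\|_2$, which (4) controls.

For the first part, order the coordinates so that $\gamma_1\ge\gamma_2\ge\cdots$ on the given outcome. Then $\tau_i^2\ge\min\{i,T\}\gamma_i^2$. For the coordinates $i\le T$, use (5) and
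$$\sum_{i\le\min\{T,d\}}\gamma_i\le\sum_{i\le d}\frac{\tau_i}{\sqrt i}\le\sqrt\ell\,\|\tau\|_2.$$
For the other coordinates, Cauchy–Schwarz and (15) give
$$\sum_t\sum_{i>T}|y_{t,i}b_{t,i}|\le\Big(4T\sum_{i>T}\gamma_i^2\Big)^{1/2}\le2\|\tau\|_2.$$
Taking expectations proves (6). ∎

### 3.2 Proof of Theorem 2

Take $\nu=\epsilon/d$ and $\mu=\rho\epsilon/(20d^2L)$, and run $K=1+\lfloor4\Delta/(\rho\epsilon)\rfloor$ epochs. Choose $n=\tilde O(G^2/\epsilon^2)$ with $n\ge C'\ell^6G^2/\epsilon^2$. Here $\ell$ is computed with $T=n$, and $C'$ is a sufficiently large absolute constant.

Consider one epoch, with feasible set $\mathcal X'$. Its centres are uniform points on the consecutive segments of a path from $\bar x$ to $\bar x^+$. This path lies in $\mathcal X'$. The fundamental theorem of calculus gives
$$\mathbb E[f_\mu(\bar x^+)-f_\mu(\bar x)]=\frac1n\mathbb E\sum_t\langle g_t,x_t-\bar x\rangle.$$
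With $\bar g=\frac1n\sum_tg_t$, the definition of $R_n$ then yields
$$\mathbb E\max_{x\in\mathcal X'}\langle\bar g,\bar x-x\rangle=\mathbb E[f_\mu(\bar x)-f_\mu(\bar x^+)]+\frac{\mathbb ER_n}n.\tag{16}$$

Hold the realized centres fixed. Let $Z=z_J+\mu w$, with $J$ uniform on $[n]$ and $w$ fresh. Then $\bar g=\mathbb E\nabla f(Z)$ and $\gamma_i^2=n\,\mathbb E[\partial_iF(Z)^2]$. By Markov's inequality,
$$\kappa:=\Pr(\|\mu w\|_p>\rho)\le\frac{2d\mu^2}{\rho^2}=\frac{\epsilon^2}{200d^3L^2}.$$
Conditionally on $\|\mu w\|_p\le\rho$, the point $Z$ has a density supported within distance $2\rho$ of $\bar x$. This has two consequences.

First, the conditional mean $g'$ of $\nabla f(Z)$ lies in $\partial_{2\rho}f(\bar x)$, and $\|g'-\bar g\|_q\le2\sqrt dL\kappa\le\epsilon/100$.

Second, A2 gives a vector $\sigma$ with $\|\sigma\|_r\le G$ and $\gamma_i\le\sqrt n(\sigma_i+L\sqrt\kappa)$. For both values of $r$ we have $\|u+v\|_r\le\sqrt2(\|u\|_r+\|v\|_r)$. By (2),
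$$\|\tau\|_q\le\|\gamma\|_r\le\sqrt{2n}\,(G+\epsilon).$$
Proposition 2 and the choice of $n$ now give $\mathbb ER_n/(n\rho)\le\epsilon/2$.

Divide (16) by $\rho$ and average over the epochs. The values of $f_\mu$ telescope, so Lemma A1(a) gives
$$\mathbb E\,\mathcal G_\rho(\hat x)\le\frac{\Delta+2\mu L\sqrt{2d}}{\rho K}+\frac\epsilon2+\frac\epsilon{100}\le\Big(\frac14+\frac17+\frac12+\frac1{100}\Big)\epsilon<\epsilon.$$
At most $2nK$ function values are used. ∎

## 4 Proofs for Convex Optimization

### 4.1 Proofs of Theorem 3 and Theorem 4(b)

By Lemma A1(a) and convexity,
$$f_t(x_t)-f_t(x)\le f_{t,\mu}(x_t)-f_{t,\mu}(x)+\mu L\sqrt{2d}\le\langle g_t,x_t-x\rangle+\mu L\sqrt{2d}.$$
Summing and applying Proposition 2 proves Theorem 3.

On $\mathcal F(\sigma,L)$, the definition of $\mathcal R$ gives
$$\gamma_j^2\le T\sigma_j^2\le\frac{T^2\mathcal R^2j^{-2/q}}{\min\{j,T\}}.$$
For $i\ge T$, it follows that $\tau_i^2\le T\gamma_i^2\le T^2\mathcal R^2i^{-2/q}$. For $i<T$,
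$$\tau_i^2\le i\gamma_i^2+\sum_{j>i}\gamma_j^2\le T^2\mathcal R^2\Big(i^{-2/q}+\frac1i\sum_{j>i}j^{-2/q}\Big)\le\ell\,T^2\mathcal R^2i^{-2/q}.$$
The last step uses $j^{-2/q}\le i^{1-2/q}/j$. Hence $\|\tau\|_q\le\ell^{1/2+1/q}T\mathcal R$.

Apply Theorem 3 with $D_I=2$, divide by $T$, and use Jensen's inequality. The exponent of $\ell$ is $4$ for both values of $p$. This proves Theorem 4(b). ∎

### 4.2 Proofs of Theorem 4(a) and Proposition 1

**Lemma A4.** *Let $s$ be a uniform sign vector on a fixed set of $k$ coordinates, and zero elsewhere. Let $f(x)=\theta\langle s,x\rangle$ with $\theta\ge0$. Write $P_s$ for the law of a method's transcript, including its internal randomness, and $s^{(i)}$ for $s$ with sign $i$ flipped. If*
$$\sum_i\mathbb E_s\,\mathrm{KL}(P_s\,\|\,P_{s^{(i)}})\le k/8,$$
*then the method's expected error on the unit $\ell_p$ ball is at least $\theta k^{1/q}/2$.*

**Proof.** Let $\bar s$ be the posterior mean of $s$. Then $\mathbb E|\bar s_i|$ is the total variation distance between the transcript laws given $s_i=1$ and given $s_i=-1$. Convexity of total variation, Pinsker's inequality and Jensen's inequality give $\sum_i\mathbb E|\bar s_i|\le k/4$.

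Since $|\bar s_i|\le1$ and $q\in\{1,2\}$, we get $\mathbb E\|\bar s\|_q\le(k/4)^{1/q}\le k^{1/q}/2$. Every output $\hat x$ therefore satisfies
$$\mathbb Ef(\hat x)=\theta\,\mathbb E\langle\bar s,\hat x\rangle\ge-\theta k^{1/q}/2.$$
The minimum of $f$ is $-\theta k^{1/q}$. ∎

In both constructions below, $F(x)=\langle\Xi,x\rangle$, and the $\xi_i$ are independent standard Gaussians drawn afresh in each round.

**Proof of Theorem 4(a).** Let $k$ attain the maximum in $\mathcal R$. Put
$$\varsigma=\sigma_k/2,\qquad\theta=\frac\varsigma6\min\{1,\sqrt{k/T}\}.$$
Set $\Xi_i=\theta s_i+\varsigma\xi_i$ for $i\le k$, and $\Xi_i=0$ otherwise. For $i\le k$ we have $\mathbb E\Xi_i^2\le\sigma_k^2$, so the problem lies in $\mathcal F(\sigma,L)$.

Given the past and the query points, the two values in round $t$ are a function of $\Pi_t\Xi$. Here $\Pi_t$ is an orthogonal projection of $\mathbb R^k$ of rank at most $2$. Flipping $s_i$ therefore costs at most $2\theta^2(\Pi_t)_{ii}/\varsigma^2$ in conditional KL divergence. By the chain rule,
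$$\sum_i\mathrm{KL}(P_s\,\|\,P_{s^{(i)}})\le4T\theta^2/\varsigma^2\le k/9.$$
Lemma A4 gives an average error of at least $\theta k^{1/q}/2=\mathcal R/24$. Some $s$ attains at least the average. ∎

**Proof of Proposition 1.** Set $\Xi_i=\xi_i$ for $i\le3$ and $\Xi_i=\theta s_i$ for $i>3$, where $\theta=1/(4\sqrt T)\le d^{-1/r}$.

A spherical method learns only $u_t$ and $\langle\Xi,u_t\rangle$. Given $u_t=u$, the latter is Gaussian with mean $\theta\langle s,u\rangle$ and variance $u_1^2+u_2^2+u_3^2$. Hence, for each $i>3$,
$$\mathrm{KL}(P_s\,\|\,P_{s^{(i)}})\le2T\theta^2\,\mathbb E\frac{u_i^2}{u_1^2+u_2^2+u_3^2}=2T\theta^2=\frac18.$$
The ratio is scale invariant, so its mean can be computed for Gaussian $u$, where it equals $\mathbb E[1/\chi_3^2]=1$. Lemma A4 with $k=d-3\ge d/2$ gives an error of at least $d^{1/q}/(16\sqrt T)$ for some $s$. ∎
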